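# Mesh-independent linear convergence of forward-backward and Douglas–Rachford splitting: applications to mean field games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the dual forward-backward algorithm and the Douglas–Rachford algorithm (equivalently, the augmented Lagrangian method ALG2) solve finite difference approximations of viscous mean field games with local couplings at a linear rate independent of the mesh. The convergence is global and holds in the maximum norm. The first method converges for all step-sizes below a mesh-independent threshold, and the second for every step-size. For ergodic games in dimension at most three that have a classical solution, we need no growth condition on the Hamiltonian, no growth rate for the coupling, and no strong convexity. In arbitrary dimension, and for time-dependent games, the result holds for Lipschitz Hamiltonians, and hence for the others after a truncation that leaves the solution unchanged. Accuracy $\varepsilon$ is thus reached in $O(\log(1/\varepsilon))$ iterations of nearly linear cost. The proof rests on a regularity theory for the iterates.

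**Keywords:** Forward-backward splitting, Douglas–Rachford splitting, Mesh independence, Mean field games.

## 1 Introduction

We study the following problem, with the goal of obtaining estimates that do not depend on its size.

**Problem 1.** Let $X$ be a finite set with the uniform probability measure and set $\mathcal H=L^2(X;\mathbb R\times\mathbb R^k)$. Let $f\in C^1(]0,+\infty[)$ satisfy $f'>0$ and $f(+\infty)=+\infty$. Let $g\colon\mathbb R\to[0,+\infty[$ be its inverse, extended by $0$ below the range of $f$, and let $\Phi$ be a primitive of $g$. Let $H\colon\mathbb R^k\to[0,+\infty[$ be convex with locally Lipschitz gradient. Given a linear map $B\colon L^2(X)\to L^2(X;\mathbb R^k)$, $a\in L^2(X;\mathbb R^k)$, and $\ell\in L^2(X)$, set $\mathcal A=\{(\theta,B\theta+a)\mid\theta\in L^2(X)\}$ and
$$\varphi(\theta,v)=\int_X\Phi(\theta+H(v)),\qquad \psi(\theta,v)=\iota_{\mathcal A}(\theta,v)-\int_X\ell\,\theta .$$
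Find a minimizer of $\psi+\varphi$ over $\mathcal H$.

This is the dual form of the finite difference scheme of Achdou and Capuzzo-Dolcetta [1] for mean field games (MFGs) with a local coupling $f$ [18]. There, $X$ is the grid, and $B$ returns the gradient of the solution of a discrete Poisson or heat equation. Given $\gamma>0$, *forward-backward splitting* starts from $z_0\in\mathcal A$ and iterates
$$z_{n+1}=\operatorname{prox}_{\gamma\psi}\big(z_n-\gamma\nabla\varphi(z_n)\big).\tag{FB}$$
*Douglas–Rachford splitting* [19] starts from $z_0\in\mathcal H$ and iterates
$$p_n=\operatorname{prox}_{\gamma\varphi}z_n,\qquad x_{n+1}=\operatorname{prox}_{\gamma\psi}(2p_n-z_n),\qquad z_{n+1}=z_n+x_{n+1}-p_n.\tag{DR}$$
Up to a change of variables, (DR) is ALG2 with penalty $1/\gamma$, and it is also the Chambolle–Pock method with critical step-sizes [15]. These are standard solvers for variational MFGs [2, 5, 10, 11, 12].

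The use of (FB) for MFGs is due to Briceño-Arias, Silva, and Yang [13], who call it DFB1. They prove convergence when $\gamma$ is smaller than $2$ divided by the Lipschitz constant of $\nabla\varphi$ on a ball of $\mathcal H$ around the solution containing $z_0$. Their linear rate requires strong convexity, which fails for this formulation. The Lipschitz constant on such a ball generally blows up under mesh refinement, exponentially so for $f=\log$. Yet in their viscous tests (FB) stops after 8 to 30 iterations, with step-sizes between $0.55$ and $1.1$, and it is the fastest method tested. This raises the question of whether the step-size and the linear rate can be independent of the mesh.

The closest result known to us is that of Liu and Pfeiffer [20], who obtain a mesh-independent linear rate for the generalized Frank–Wolfe method. Their coupling must be Lipschitz from $L^2$ to $L^\infty$, which excludes local couplings. Nakamura and Saito [21, 22] study that method for bounded local couplings and quadratic Hamiltonians. Their fully discrete estimate is algebraic in the number of iterations. Policy iteration converges linearly under a smallness assumption on the coupling [14]. Mesh-independent step-sizes are available for preconditioned primal-dual methods [24] and, with sublinear rates, for mirror-prox [9]. Nearly mesh-independent iteration counts are observed for a mirror method in [4].

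General theorems on linear convergence assume a Hilbert space error bound [6], or strong convexity and smoothness on balls [25]. Neither holds uniformly in the mesh for Problem 1 (Section 6.2).

We answer the question affirmatively, for both (FB) and (DR). When the MFG system has a classical solution with positive density, we prove that, on all sufficiently fine meshes,
$$\|z_n-z^*\|_\infty\le Ce^{-c\gamma n}\|z_0-z^*\|_\infty\qquad(n\in\mathbb N),\tag{1}$$
where $z^*$ is the fixed point and $\gamma$, $c$, $C$ do not depend on the mesh.

- For ergodic MFGs in dimension $d\le3$, (1) holds for every $f$ and $H$ as in Problem 1 and for initial points of arbitrary size in $L^\infty\cap H^1$ (Theorem 12). For (FB) we assume, as in [13], that $\nabla\varphi$ is locally Lipschitz.
- In any dimension, for ergodic and time-dependent MFGs, (1) holds globally if $H$ is Lipschitz or is truncated. Without truncation, it holds in a neighborhood of mesh-independent radius (Theorems 12 and 13).

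To our knowledge, these are the first mesh-independent linear rates for proximal splitting methods applied to MFGs with local couplings.

The projection onto $\mathcal A$ is a pointwise map plus a uniformly compact one. This allows us to apply maximum principle arguments to the iterates once the drift $\nabla H$ is bounded along them. To bound the drift, we show that the $H^1$ norm of the error grows at most like $n^{1/2}$, by adapting to the iteration the translation estimates known for MFG equilibria (see [16]). An error bound in $L^1+L^2$ and Nash's argument [23] then show that the $L^2$ norm of the error decays like $n^{-1/2}$. In dimension three, these two rates cancel exactly in Agmon's inequality [3].

Section 2 collects notation and tools. Section 3 treats Problem 1. Sections 4 and 5 deal with ergodic and time-dependent MFGs, and Section 6 contains two examples.

## 2 Preliminaries

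We write $|\cdot|$ for Euclidean norms, $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_\infty$ for the Lebesgue norms on $X$, and $\langle\cdot\mid\cdot\rangle$ for the inner product of $L^2$. The indicator function of $\mathcal A$, the projection onto it, and the distance to it are $\iota_{\mathcal A}$, $P_{\mathcal A}$, and $d_{\mathcal A}$. See [8] for proximity operators.

The integrand $\phi(\sigma,\omega)=\Phi(\sigma+H(\omega))$ is convex and $C^1$, with
$$\nabla\phi(\sigma,\omega)=g(\sigma+H(\omega))\,(1,\nabla H(\omega)).$$
Both $\nabla\varphi$ and $\operatorname{prox}_{\gamma\varphi}$ act node by node. **Whenever (FB) is considered, we assume that $g$ is locally Lipschitz on $\mathbb R$**, so that $\nabla\phi$ is locally Lipschitz. This is not needed for (DR).

For a scalar or vector function $e$ on $X$, set
$$\mathcal N(e)=\min\{\|e'\|_2^2+\|e''\|_1\mid e=e'+e''\}.$$
We have $\mathcal N(e+\tilde e)\le2\mathcal N(e)+2\mathcal N(\tilde e)$. If a linear map $T$ has norm at most $A\ge1$ on $L^1$ and on $L^2$, then $\mathcal N(Te)\le A^2\mathcal N(e)$. Moreover,
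$$\mathcal N(e)\le\int_X\min\{|e|,|e|^2\},\qquad\|e\|_1\le\mathcal N(e)+\mathcal N(e)^{1/2},\qquad\|e\|_2^2\le(1+2\|e\|_\infty)\mathcal N(e).\tag{2}$$
The last inequality follows from $\|e\|_2^2=\langle e\mid e'\rangle+\langle e\mid e''\rangle$.

The next theorem is applied in [13] to balls of $\mathcal H$. We apply it to balls of $\mathbb R^{1+k}$.

**Theorem 2** [26, Theorem 3.1]. *If a differentiable convex function $\phi$ has a $\beta$-Lipschitz gradient on an open convex subset $\mathcal O$ of a Hilbert space, then*
$$|\nabla\phi(p)-\nabla\phi(p')|^2\le\beta\,(p-p')\cdot(\nabla\phi(p)-\nabla\phi(p'))\qquad(p,p'\in\mathcal O).$$

**Lemma 3.** *For $L>0$, the function $H_L(v)=\min_{v'}\{H(v')+L|v-v'|\}$ is nonnegative, convex, and $L$-Lipschitz, and it has a locally Lipschitz gradient. Wherever $|\nabla H|\le L$, we have $H_L=H$ and $\nabla H_L=\nabla H$.*

*Proof.* The first three properties are standard. A minimizer $v'$ satisfies $|v-v'|\le H(v)/L$. Hence, for bounded $v$ and $|\xi|\le1$,
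$$0\le H_L(v+\xi)+H_L(v-\xi)-2H_L(v)\le H(v'+\xi)+H(v'-\xi)-2H(v')\le C|\xi|^2,$$
which gives the regularity. If $|\nabla H(v)|\le L$, then $v'=v$ is a minimizer. Thus $H_L\le H$ with equality at $v$, and the gradients agree there. ∎

## 3 Splitting algorithms in the maximum norm

A point $x^*=(\theta^*,v^*)\in\mathcal A$ solves Problem 1 if and only if $y^*=(m^*,w^*)=\nabla\varphi(x^*)$ satisfies
$$m^*+B^*w^*=\ell.\tag{3}$$
We use the following assumptions, with parameters $\eta\colon]0,+\infty[\,\to\,]0,+\infty[$ and $L,\kappa,M>0$.

- **(A1)** For every $\varepsilon>0$ we can write $B=B'+B''$, where $B'$ has norm at most $\varepsilon$ on $L^1$ and on $L^\infty$, and $\|B''\|_{L^1\to L^\infty}\le\eta(\varepsilon)$.
- **(A2)** We have $\|e\|_\infty\le\kappa\|e+b\cdot Be\|_\infty$ for all $e\colon X\to\mathbb R$ and all $b\colon X\to\mathbb R^k$ with $\|b\|_\infty\le L$.
- **(A3)** There is a solution with $\|x^*\|_\infty\le M$, $m^*\ge1/M$, and $\|\nabla H(v^*)\|_\infty\le L$.

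**Constants.** The positive constants $c$ and $C$ may depend on $f,H,\eta,L,\kappa,M$, but not on $X,B,a,\ell$. They may depend on $\gamma$ for (DR), but not for (FB). "Bounded" means bounded by such a constant.

A hat denotes the difference from the corresponding quantity at the solution. For $p=(\sigma,\omega)$, $s=\sigma+H(\omega)$, and $y=(m,w)=\nabla\varphi(p)$, we thus write $\hat p=p-x^*$, $\hat y=y-y^*$, and $\hat s=s-s^*$, where $s^*=\theta^*+H(v^*)$.

**Remark 1.** Under (A3), $s^*$ takes values in a fixed compact interval, near which $g$ is $C^1$ with $g'>0$. Also, $g$ is continuous and nondecreasing on $\mathbb R$. Therefore, at a node where $|p|\le R$,
$$\hat m=\chi\hat s\ \text{ with }\ c_R\le\chi\le C_R,\qquad|\hat y|\le C_R|\hat p|.\tag{4}$$
By monotonicity of $g$, it follows that $\hat m\hat s\ge c\min\{|\hat s|,|\hat s|^2\}$ with no restriction on $p$.

Set $\Lambda e=(e,Be)$ and let $\Pi$ be the orthogonal projection onto $\operatorname{ran}\Lambda$.

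**Proposition 4.** *Assume (A1).*

*(i) For $q=(q^1,q^2)\in\mathcal H$, write $\Pi q=(q^1,0)+Kq$. Each $T\in\{B,B^*,K\}$ is bounded on $L^1$, $L^2$, and $L^\infty$, and satisfies*
$$(\forall\varepsilon>0)\qquad\|Tq\|_\infty\le\varepsilon\|q\|_\infty+C_\varepsilon\|q\|_1.\tag{5}$$

*(ii) If (A2) holds and $\|b\|_\infty\le L$, then $(\mathrm{Id}+b\cdot B)^{-1}$ is bounded on $L^1$ and $L^2$.*

*Proof.* (i) For $B$ and $B^*$, use (A1), transposition, and interpolation. Property (5) is preserved under composition, on either side, with operators bounded on $L^1$ and $L^\infty$.

Let $G=\mathrm{Id}+B^*B$. Then $\|e\|_1\le\|e\|_2\le\|Ge\|_2\le\|Ge\|_\infty$, and (5) gives
$$\|e\|_\infty\le\|Ge\|_\infty+\tfrac12\|e\|_\infty+C\|e\|_1.$$
So $G^{-1}$ is bounded on $L^\infty$ and, by symmetry, on $L^1$. Finally, $\Pi=\Lambda G^{-1}\Lambda^*$ yields
$$Kq=\big(G^{-1}B^*(q^2-Bq^1),\ BG^{-1}(q^1+B^*q^2)\big),\tag{6}$$
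which proves the claim for $K$.

(ii) By (A2), $T=\mathrm{Id}+b\cdot B$ is invertible and $T^{-1}$ is bounded on $L^\infty$. Choose $\varepsilon$ in (A1) so that $b\cdot B'$ has norm at most $1/2$ on $L^1$ and $L^2$, and set $S=\mathrm{Id}+b\cdot B'$. The claim follows from $T^{-1}=S^{-1}-T^{-1}(b\cdot B'')S^{-1}$. ∎

The following global error bound replaces strong convexity.

**Proposition 5.** *Assume (A1)–(A3). For every $p\in\mathcal H$ and $y=\nabla\varphi(p)$,*
$$\mathcal N(\hat p)+\mathcal N(\hat y)\le C\big(\langle\hat p\mid\hat y\rangle+d_{\mathcal A}(p)^2\big).\tag{7}$$
*In particular, the solution is unique.*

*Proof.* Fix a node and let $|\xi|\le1$. By convexity and (4), there is a constant $C\geq 1$ such that
$$\phi(p)+y\cdot(\xi-\hat p)\le\phi(x^*+\xi)\le\phi(x^*)+y^*\cdot\xi+C|\xi|^2\le\phi(p)+y^*\cdot(\xi-\hat p)+C|\xi|^2.$$
Hence $\hat y\cdot\xi\le\hat p\cdot\hat y+C|\xi|^2$. Take $\xi$ in the direction of $\hat y$, with length $\min\{1,|\hat y|\}/(2C)$. This gives $\min\{|\hat y|,|\hat y|^2\}\le4C\,\hat p\cdot\hat y$, and (2) bounds $\mathcal N(\hat y)$.

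Set $b^*=\nabla H(v^*)$ and consider the nonnegative functions
$$\Gamma=H(\omega)-H(v^*)-b^*\cdot\hat\omega,\qquad\Gamma'=H(v^*)-H(\omega)+\nabla H(\omega)\cdot\hat\omega.$$
The identity behind the Lasry–Lions uniqueness argument [18] reads
$$\hat p\cdot\hat y=\hat m\hat s+m^*\Gamma+m\Gamma'.$$
By Remark 1 and (A3), it implies $\mathcal N(\hat s)+\|\Gamma\|_1\le C\langle\hat p\mid\hat y\rangle$.

Write $\hat p=\Lambda e+r$ with $\|r\|_2=d_{\mathcal A}(p)$. Then
$$e+b^*\cdot Be=\hat s-\Gamma-(1,b^*)\cdot r.$$
Proposition 4 now bounds $\mathcal N(e)$, and hence $\mathcal N(\hat p)$, by the right-hand side of (7). If $p$ is another solution, this right-hand side vanishes by (3). ∎

To treat both algorithms together, set $p_n=x_n=z_n$ and $z^*=x^*$ for (FB), and $z^*=x^*+\gamma y^*$ for (DR). In both cases, write
$$x_n=(\theta_n,v_n),\quad p_n=(\sigma_n,\omega_n),\quad s_n=\sigma_n+H(\omega_n),\quad y_n=(m_n,w_n)=\nabla\varphi(p_n),\quad E_n=\|\hat z_n\|_2^2.$$
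Since $\operatorname{prox}_{\gamma\psi}q=P_{\mathcal A}(q+\gamma(\ell,0))$, both algorithms satisfy
$$\hat x_{n+1}=\Pi(\hat p_n-\gamma\hat y_n).\tag{8}$$
For (DR), we also have $z_n=p_n+\gamma y_n$ and $z_{n+1}=x_{n+1}+\gamma y_n$. Therefore
$$\hat z_{n+1}=\Pi\hat p_n+\gamma(\mathrm{Id}-\Pi)\hat y_n=(\hat\sigma_n,\gamma\hat w_n)+K(\hat p_n-\gamma\hat y_n),\tag{9}$$
and the monotonicity of $\nabla\phi$ gives, at every node,
$$|\hat p_n-\gamma\hat y_n|^2\le|\hat p_n|^2+\gamma^2|\hat y_n|^2\le|\hat z_n|^2.\tag{10}$$

For (FB), let $\beta_R\ge1$ be a Lipschitz constant of $\nabla\phi$ on the open ball of radius $R+1$ centered at $0$. An index $n$ is *admissible* if, for some $R\ge M$, we have $\gamma\beta_R\le1$ and $\|x_j\|_\infty\le R$ for all $j\le n$. For (DR), every index is admissible.

**Proposition 6.** *Assume (A1)–(A3) and $\|z_0\|_\infty\le M$. For every admissible $n$, with constants independent of $R$,*
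$$E_{n+1}\le E_n-c\gamma\big(\mathcal N(\hat z_n)+\mathcal N(\hat y_n)\big),\qquad\|\hat y_n\|_1\le C.\tag{11}$$

*Proof.* For (DR), we have $x_{n+1}-p_n=-(\mathrm{Id}-\Pi)\hat p_n-\gamma\Pi\hat y_n$. Together with (9), this gives
$$E_{n+1}+\|x_{n+1}-p_n\|_2^2=\|\hat p_n\|_2^2+\gamma^2\|\hat y_n\|_2^2=E_n-2\gamma\langle\hat p_n\mid\hat y_n\rangle.$$
Since $x_{n+1}\in\mathcal A$, the first claim follows from (7). The second follows from (10).

For (FB), let $x,x'\in\mathcal A$ have maximum norm at most $R$, and let $y,y'$ be the gradients of $\varphi$ at these points. Applying Theorem 2 at each node gives
$$\|x-x'-\gamma\Pi(y-y')\|_2^2\le\|x-x'\|_2^2-\gamma\langle x-x'\mid y-y'\rangle.$$
The choice $(x,x')=(x_n,x^*)$ and (7) prove the first claim. The choices $(x_j,x_{j-1})$, $1\le j\le n$, show that $\|\Pi\hat y_j\|_2=\|x_{j+1}-x_j\|_2/\gamma$ is nonincreasing up to $j=n$. Thus
$$\langle\hat x_n\mid\hat y_n\rangle=\langle\hat x_n\mid\Pi\hat y_n\rangle\le E_0^{1/2}\|\hat y_0\|_2\le C.$$
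We conclude by (7) and (2). ∎

The next result will be used to verify (A3).

**Proposition 7.** *Assume (A1) and (A2), and let $H$ be $L$-Lipschitz. Let $\bar x\in\mathcal A$ and $(\bar m,\bar w)=\nabla\varphi(\bar x)$ satisfy $\|\bar x\|_\infty\le M$ and $\bar m\ge1/M$. If $\delta=\|\bar m+B^*\bar w-\ell\|_\infty\le c$, then Problem 1 has a solution with $\|x^*-\bar x\|_\infty\le C\delta$.*

*Proof.* Let $e$ minimize $(\psi+\varphi)(\bar x+\Lambda e)$ subject to $\|e\|_\infty\le1$, and set $(m,w)=\nabla\varphi(\bar x+\Lambda e)$. Moving one coordinate of $e$ towards $0$ is feasible, so $e(m+B^*w-\ell)\le0$ at each node. Hence
$$e\big(m-\bar m+B^*(w-\bar w)\big)\le\delta|e|.\tag{12}$$
The point $\bar x$ solves Problem 1 with $\ell$ replaced by $\bar m+B^*\bar w$, so (4) and (7) hold with $\bar x$ in place of $x^*$. Integrating (12) and using (2), we obtain $\|e\|_2\le C\delta$.

Now evaluate (12) where $|e|$ is maximal. We have $m-\bar m=\chi(e+b\cdot Be)$ with $c\le\chi\le C$ and $|b|\le L$, and $|w-\bar w|\le C|\Lambda e|$. By (5),
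$$c\|e\|_\infty\le\delta+C\|Be\|_\infty+\|B^*(w-\bar w)\|_\infty\le\delta+\tfrac c2\|e\|_\infty+C\|e\|_1.$$
Thus $\|e\|_\infty\le C\delta$. For small $\delta$ the constraint is inactive, and $\bar x+\Lambda e$ is a solution by convexity. ∎

We come to the main theorem of this section.

**Theorem 8.** *Assume (A1)–(A3), let $H$ be $L$-Lipschitz, and let $\|z_0\|_\infty\le M$.*

*(i) There is a constant $\gamma_0>0$ such that (FB) satisfies (1) for all $\gamma\in\,]0,\gamma_0]$.*

*(ii) For every $\gamma>0$, (DR) satisfies (1).*

*In both cases, $\|\hat x_{n+1}\|_\infty+\|\hat p_n\|_\infty+\|\hat y_n\|_\infty\le C\|\hat z_n\|_\infty$.*

*Proof.* Note that $|w_n|\le Lm_n$. Also, for $x=(\theta,v)\in\mathcal A$ we have $H(v)-H(v^*)=b\cdot B\hat\theta$ with $|b|\le L$, so (A2) gives
$$\|\hat x\|_\infty\le C\|\theta+H(v)-s^*\|_\infty.\tag{13}$$

**(i)** Let $R\ge M$ and suppose that $\|x_j\|_\infty\le R$ for $j\le n$. We show that, if $\gamma$ is below a threshold $\gamma_0(R)\le1/\beta_R$, then $\|x_{n+1}\|_\infty\le R_0$, where $R_0\ge M$ is independent of $R$ and $\gamma$. By (8),
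$$s_{j+1}=s_j+\gamma(m^*-m_j+r_j),\qquad|r_j|\le(1+L)|K\hat y_j|.\tag{14}$$

*Upper bound.* By (5) and (11), $m^*+r_j\le C_1+\frac12\|m_j\|_\infty$ for $j\le n$. Fix a constant $\mu\ge2C_1$ with $m_0\le\mu$. Choose $\gamma_0(R)$ so that $s\mapsto s-\gamma g(s)$ is nondecreasing on $[-R,f(\mu)]$. If $s_j\le f(\mu)$ on $X$, then $m_j\le\mu$, and
$$s_{j+1}\le s_j-\gamma g(s_j)+\gamma\mu\le f(\mu).$$
Thus $s_j\le f(\mu)$ for $j\le n+1$. It follows that $y_j$ and $r_j$ are bounded and $|s_{j+1}-s_j|\le C\gamma$ for $j\le n$.

*Lower bound.* Call $j\le n$ *exceptional* if $\|r_j\|_\infty>1/(2M)$. Since $y_j$ is bounded, (5) implies $\|\hat y_j\|_1\ge c$ for such $j$, and so $\mathcal N(\hat y_j)\ge c$. By (11), there are at most $C/\gamma$ exceptional indices.

At any other index, (14) gives $s_{j+1}\ge s_j$ wherever $s_j\le f(1/(2M))$. Therefore, for a large constant $C_2$, the function $\min\{s_j,-C_2\}$ can decrease only at exceptional indices, and then by at most $C\gamma$. Hence $s_{n+1}\ge-C$, and (13) gives the required $R_0$. Taking $R=R_0$, we conclude by induction that all iterates are bounded and all indices are admissible.

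*Rate.* By (2) and (11), $E_{n+1}\le(1-c\gamma)E_n$. Decrease $\gamma_0$ so that $\gamma\chi\le1$ in (4). Then (14) gives
$$\|\hat s_{n+1}\|_\infty\le(1-c\gamma)\|\hat s_n\|_\infty+\gamma\|r_n\|_\infty.$$
By (4), (5), and (13), $\|r_n\|_\infty\le\varepsilon\|\hat s_n\|_\infty+C_\varepsilon E_n^{1/2}$. Taking $\varepsilon$ small and decreasing $c$, we find
$$\|\hat s_{n+1}\|_\infty\le e^{-c\gamma}\|\hat s_n\|_\infty+C\gamma e^{-c\gamma n}\|\hat z_0\|_\infty.$$
Thus $\|\hat s_n\|_\infty\le C(1+\gamma n)e^{-c\gamma n}\|\hat z_0\|_\infty$, and (1) follows from (13) with a smaller $c$.

**(ii)** By (8)–(10), all iterates of index at most $2$ are bounded. For $n\ge1$,
$$p_n=x_n+\gamma(y_{n-1}-y_n),\qquad x_{n+1}=x_n-\gamma\Pi(2\hat y_n-\hat y_{n-1}).\tag{15}$$
Set $t_n=\sigma_n+H(v_n)$. For $n\ge1$, (15) yields
$$t_{n+1}=t_n+\gamma(m^*-m_{n+1}+r_n),\qquad|r_n|\le(1+L)|K(2\hat y_n-\hat y_{n-1})|,\tag{16}$$
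$$|s_n-t_n|\le L^2\gamma(m_n+m_{n-1}).\tag{17}$$

*Upper bound.* Fix $\bar n\ge2$ and $\varepsilon>0$, and set $Y=\max_{n\le\bar n}\|y_n\|_\infty$. By (5) and (11), we can choose $\mu=C_\varepsilon+\varepsilon Y$ such that $t_1,t_2\le f(\mu)$ and $m^*+r_n\le\mu$ for $1\le n<\bar n$. We claim that
$$t_n\le f(\mu)+3L^2\gamma\mu\qquad(1\le n\le\bar n).\tag{18}$$
Fix a node and $2\le n<\bar n$. There are three cases.

- If $m_{n+1}\ge\mu$, then $t_{n+1}\le t_n$ by (16).
- If $m_n\ge2\mu$, then $t_{n+1}\le t_{n-1}$ by two applications of (16).
- Otherwise, $s_{n+1}\le f(\mu)$, and (17) gives (18) at index $n+1$.

This proves the claim by induction.

Set $A=1+3L^2$ and let $1\le n<\bar n$. At a node where $m_{n+1}\ge\mu$, we have $s_{n+1}\ge f(\mu)$. By (15), the convexity of $H$, (16), and (18),
$$\gamma\,w_{n+1}\cdot(w_n-w_{n+1})=w_{n+1}\cdot(\omega_{n+1}-v_{n+1})\ge m_{n+1}(s_{n+1}-t_{n+1})\ge\gamma m_{n+1}(m_{n+1}-A\mu).$$
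Thus $|y_{n+1}|^2\le w_{n+1}\cdot w_n+A\mu m_{n+1}$, and so
$$|y_{n+1}|\le|w_n|+A\mu\le\frac L{\sqrt{1+L^2}}|y_n|+A\mu.$$
This inequality also holds where $m_{n+1}<\mu$, because there $|y_{n+1}|\le A\mu$. Iterating it gives $Y\le C+C'(C_\varepsilon+\varepsilon Y)$, where $C'$ depends only on $L$. Taking $\varepsilon=1/(2C')$, we obtain $Y\le C$, independently of $\bar n$.

*Lower bound.* Now $|t_{n+1}-t_n|+|s_{n+1}-t_n|\le C_3$. As in (i), at most $C$ indices satisfy $\|r_n\|_\infty>1/(2M)$. At every other index, (16) gives $t_{n+1}\ge t_n$ wherever $t_n\le f(1/(2M))-C_3$, since there $m_{n+1}\le1/(2M)$. Hence $t_n\ge-C$, as before. Since $\theta_n+H(v_n)=t_n+\gamma(m_n-m_{n-1})$, (13) bounds $x_n$. Then $p_n$ and $z_n$ are bounded too.

*Rate.* By (2) and (11), $E_{n+1}\le(1-c)E_n$. At each node, write $\hat z_n=\zeta+\zeta'$, where
$$\zeta=(\hat\sigma_n,\gamma\hat w_n),\qquad\zeta'=(\gamma\hat m_n,\hat\omega_n).$$
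We have $\zeta\cdot\zeta'=\gamma\hat p_n\cdot\hat y_n\ge0$. By (4), $|\hat\sigma_n|\le C|\hat m_n|+L|\hat\omega_n|$ and $|\hat w_n|\le C|\hat p_n|$, so $|\zeta|\le C|\zeta'|$. Therefore $|\zeta|\le\rho|\hat z_n|$ for a constant $\rho<1$. By (9), (10), and (5),
$$\|\hat z_{n+1}\|_\infty\le\tfrac{1+\rho}2\|\hat z_n\|_\infty+CE_n^{1/2},$$
which proves (1).

The last assertion of the theorem follows from (4), (8), and (10). ∎

**Remark 2.** Suppose that $H$ is not Lipschitz, and that (A1)–(A3) hold with $L\ge\sup_{|v|\le M+1}|\nabla H(v)|$.

(i) By Lemma 3, $x^*$ also solves the problem with $H_L$ in place of $H$, and Theorem 8 applies to that problem. Since $H_L^*=H^*+\iota_{\{|\cdot|\le L\}}$, the truncation amounts to adding the constraint $|w|\le Lm$ to the primal problem.

(ii) The iterations for $H$ and $H_L$ coincide as long as either of them satisfies $|\nabla H(\omega_n)|\le L$. By (1), this holds for all $n$ if $\|z_0-z^*\|_\infty$ is below a positive constant. The untruncated algorithms then satisfy (1).

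## 4 Application to ergodic mean field games

Let $\nu>0$ and $V\in C^2(\mathbb T^d)$. The ergodic MFG system is
$$\begin{gathered}-\nu\Delta u+\mathscr H(\nabla u)+\lambda=f(m)+V,\qquad-\nu\Delta m-\operatorname{div}(m\nabla\mathscr H(\nabla u))=0\quad\text{in }\mathbb T^d,\\ \textstyle\int u=0,\qquad\int m=1.\end{gathered}\tag{19}$$
We assume that it has a *classical solution*: $u\in C^2$, $m\in C^1$, and $m>0$, with the second equation understood in the sense of distributions. This is automatic for the quadratic Hamiltonian (Section 6.1).

Let $h=1/N$ and $X=(h\mathbb Z/\mathbb Z)^d$. Let $\partial_i^\pm$ be the forward and backward difference quotients, and set
$$\Delta_h=\sum_i\partial_i^-\partial_i^+,\qquad\nabla_h=(\partial_i^+)_{i\le d},\qquad D=-(\partial_i^+,\partial_i^-)_{i\le d}.$$
Then $D^*w=\sum_i(\partial_i^-w_i^++\partial_i^+w_i^-)$ for $w=(w_i^+,w_i^-)_{i\le d}$. The numerical Hamiltonian is any $H$ as in Problem 1, with $k=2d$, such that
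$$H(-\xi_1,-\xi_1,\dots,-\xi_d,-\xi_d)=\mathscr H(\xi)\qquad(\xi\in\mathbb R^d).\tag{20}$$
For example, if $\mathscr H=|\cdot|^q/q$ with $q\ge2$, the upwind choice is $H=|P_{\mathcal C}\,\cdot|^q/q$, where $\mathcal C=(\mathbb R_+\times\mathbb R_-)^d$. The scheme of [1] is
$$\begin{gathered}-\nu\Delta_hu+H(Du)+\lambda=f(m)+V,\qquad-\nu\Delta_hm+D^*(m\nabla H(Du))=0,\\ \textstyle\int_Xu=0,\qquad\int_Xm=1.\end{gathered}\tag{21}$$

Extend $(-\nu\Delta_h)^{-1}$ by zero on constants and set
$$\theta=-\nu\Delta_hu+\lambda-V,\qquad v=Du,\qquad B=D(-\nu\Delta_h)^{-1},\qquad a=BV,\qquad\ell=1.$$
For positive $m$, system (21) is then the optimality condition (3). With the upwind choice, and up to the shift of $\theta$ by $V$, Problem 1 is the dual problem to which DFB1 is applied in [13]. From now on, constants may also depend on $d$, $\nu$, $V$, and the solution of (19), but not on $h$.

We index the Fourier modes by $\mathbf k\in\mathbb Z^d\cap\,]-N/2,N/2]^d$. The symbol of $-\Delta_h$ lies between $16|\mathbf k|^2$ and $4\pi^2|\mathbf k|^2$, and $D^*D=-2\Delta_h$. By (6),
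$$B,\ B^*,\text{ and }K\text{ are Fourier multipliers of size at most }C/(1+|\mathbf k|).\tag{22}$$

**Proposition 9.** *Assumption (A1) holds with $\eta$ independent of $h$. For every $L>0$, (A2) holds for $h\le\nu/(2L)$, with $\kappa$ independent of $h$.*

*Proof.* Let $P_t=e^{\nu t\Delta_h}$. We use a standard semigroup argument [7]. Since $\Delta_h(e^2)-2e\Delta_he=|De|^2$, Jensen's inequality gives
$$P_t(e^2)-(P_te)^2=\nu\int_0^tP_s\big(|DP_{t-s}e|^2\big)\,ds\ge\nu t|DP_te|^2.$$
Each component of $DP_t$ is a convolution, so its norms on $L^1$ and $L^\infty$ agree. Together with Fourier expansion, this yields
$$\|DP_t\|_{L^1\to L^1}+\|DP_t\|_{L^\infty\to L^\infty}\le\frac C{\sqrt t},\qquad\|DP_t\|_{L^1\to L^\infty}\le C\sum_{\mathbf k\in\mathbb Z^d}|\mathbf k|e^{-16\nu t|\mathbf k|^2}.\tag{23}$$
Splitting $B=\int_0^\infty DP_t\,dt$ at a small time proves (A1).

For (A2), we use a lattice version of the Ishii–Lions method [17]. Set $\xi=e+b\cdot Be$ and $U=(-\nu\Delta_h)^{-1}e$, so that
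$$-\nu\Delta_hU+b\cdot DU+\textstyle\int_Xe=\xi.$$
Extend all functions periodically to $(h\mathbb Z)^d$. Let $\alpha=(4dL+1)/\nu$ and $A>2\exp(\alpha d)\|\xi\|_\infty$. Define $\Theta$ on $h\mathbb N$ by $\Theta(0)=0$ and $\Theta(r+h)=\Theta(r)+h\exp(-\alpha r)$. By periodicity,
$$U(\mathsf x)-U(\mathsf y)-A\,\Theta(|\mathsf x-\mathsf y|_{\ell^1})$$
attains its maximum at a pair with $r=|\mathsf x-\mathsf y|_{\ell^1}\le d$.

Suppose that $r>0$, and set $A_r=A\exp(-\alpha r)$. For each of the $2d$ signed coordinate vectors $\mathbf e$, let
$$P_{\mathbf e}=\frac{U(\mathsf x+h\mathbf e)-U(\mathsf x)}h,\qquad Q_{\mathbf e}=\frac{U(\mathsf y+h\mathbf e)-U(\mathsf y)}h.$$
Maximality gives $P_{\mathbf e}\le Q_{\mathbf e}$, $P_{\mathbf e}\le A_r$, and $Q_{\mathbf e}\ge-A_r$. Hence $|P_{\mathbf e}|+|Q_{\mathbf e}|\le Q_{\mathbf e}-P_{\mathbf e}+2A_r$.

Choose $\mathbf e_0$ with $|\mathsf x-\mathsf y-h\mathbf e_0|_{\ell^1}=r-h$. Maximality also gives $P_{-\mathbf e_0}\le-A_r\exp(\alpha h)$ and $Q_{\mathbf e_0}\ge A_r\exp(\alpha h)$. Thus $\sum_{\mathbf e}(Q_{\mathbf e}-P_{\mathbf e})\ge2\alpha hA_r$. Subtracting the equations at $\mathsf x$ and $\mathsf y$, we obtain
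$$2\|\xi\|_\infty\ge\Big(\frac\nu h-L\Big)\sum_{\mathbf e}(Q_{\mathbf e}-P_{\mathbf e})-4dLA_r\ge(\nu\alpha-4dL)A_r\ge A\exp(-\alpha d),$$
a contradiction.

So $r=0$, the maximum is zero, and all difference quotients of $U$ are bounded by $A$. Therefore $\|Be\|_\infty\le C\|\xi\|_\infty$, and $e=\xi-b\cdot Be$ gives (A2). ∎

Let $\bar x=(-\nu\Delta_hu+\lambda-V,Du)\in\mathcal A$, where $(u,m,\lambda)$ is the solution of (19), restricted to $X$.

**Proposition 10.** *For small $h$, (A3) holds with $L$ and $M$ independent of $h$, and $\|x^*-\bar x\|_\infty+\|m^*-m\|_\infty\to0$ as $h\to0$. This error is $O(h)$ if $u\in C^3$ and $m\in C^2$.*

*Proof.* Let $(\bar m,\bar w)=\nabla\varphi(\bar x)$. Uniformly on $X$, we have $\bar m=m+o(1)$. Let $\mathcal F=-\nu\nabla m-m\nabla\mathscr H(\nabla u)$. Differentiating (20) shows that
$$F_i:=-\nu\partial_i^+m+\bar w_i^++\bar w_i^-(\cdot+h\mathbf e_i)=\mathcal F_i+o(1).$$
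Consider the cube of side $h$ centered at $\mathsf x$, and let $\bar{\mathcal F}_i(\mathsf x)$ be the mean of $\mathcal F_i$ over its face centered at $\mathsf x+h\mathbf e_i/2$. Since $\mathcal F$ is continuous and divergence free, $\sum_i\partial_i^-\bar{\mathcal F}_i=0$. Consequently,
$$-\nu\Delta_hm+D^*\bar w=\sum_i\partial_i^-(F_i-\bar{\mathcal F}_i)=D^*r,\qquad\text{with }\|r\|_\infty=o(1).$$
Applying $(-\nu\Delta_h)^{-1}$ gives $m-\int_Xm+B^*\bar w=B^*r$. Hence $\|\bar m+B^*\bar w-1\|_\infty=o(1)$. Under the additional regularity, every $o(1)$ above is $O(h)$.

Choose $L$ so that $|\nabla H|\le L$ on the ball of radius $\sup_h\|\bar x\|_\infty+1$, and apply Proposition 7 to $H_L$. For small $h$, the resulting solution takes its values in that ball, so it also satisfies (3) for $H$. ∎

The next estimate is the key to removing the Lipschitz assumption on $H$.

**Proposition 11.** *Let $d\le3$, assume (A2) and (A3), and let $\|z_0\|_\infty+\|\nabla_hz_0\|_2\le M$. There is a constant $C_*$ such that $\|\omega_n\|_\infty\le C_*$ for every admissible $n$. For (FB), $C_*$ is independent of $\gamma$ and of the radius $R$ in the definition of admissibility.*

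*Proof.* All indices below are admissible. Set $\tau_n=1+\gamma n$.

*Step 1: $\|\nabla_h\hat z_n\|_2^2\le C\tau_n$.* Let $W=(V,0)$, so that $\mathcal A=\operatorname{ran}\Lambda-W$, and write $\partial=\partial_i^+$. Since $\Pi$ commutes with translations and $\ell$ is constant,
$$\partial(x_{n+1}+W)=\Pi\,\partial(p_n+W-\gamma y_n).$$
For (FB), Theorem 2, applied to the values at neighboring nodes, gives $\gamma|\partial y_n|^2\le\partial p_n\cdot\partial y_n$. Expanding the square, we get
$$\|\partial(z_{n+1}+W)\|_2^2\le\|\partial(z_n+W)\|_2^2-2\gamma\langle\partial V\mid\partial m_n\rangle.\tag{24}$$
For (DR), we have $\partial(z_{n+1}+W)=\Pi\,\partial(p_n+W)+\gamma(\mathrm{Id}-\Pi)\partial y_n$. Its squared norm is at most
$$\|\partial(p_n+W)\|_2^2+\gamma^2\|\partial y_n\|_2^2=\|\partial(z_n+W)\|_2^2-2\gamma\langle\partial(p_n+W)\mid\partial y_n\rangle.$$
Since $\partial p_n\cdot\partial y_n\ge0$, (24) holds again. Summed over $i$, the last term of (24) equals $2\gamma\langle\Delta_hV\mid m_n\rangle$, which is at most $C\gamma$ by (11). Hence $\|\nabla_hz_n\|_2^2\le C\tau_n$.

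By (22), $v^*=B(\theta^*+V)$ and $m^*=1-B^*w^*$ have gradients bounded in $L^2$. So do $\theta^*=f(m^*)-H(v^*)$ and $w^*=m^*\nabla H(v^*)$. This proves the claim.

*Step 2: $E_n\le C/\tau_n$.* We may assume that $E_n>0$. Choose $Z=C\tau_n\ge E_n+\|\nabla_h\hat z_n\|_2^2$ and set $\rho=(Z/E_n)^{1/2}\ge1$. Let $Q$ be the projection onto the modes $|\mathbf k|\le\rho$. Then
$$\|(\mathrm{Id}-Q)\hat z_n\|_2\le Z^{1/2}/(4\rho)=E_n^{1/2}/4.$$
There are at most $C\rho^3$ such modes, so $\|Q\|_{L^1\to L^2}\le C\rho^{3/2}$. Apply $Q$ to the decomposition that defines $\mathcal N(\hat z_n)$ to obtain
$$\tfrac34E_n^{1/2}\le\mathcal N(\hat z_n)^{1/2}+C\rho^{3/2}\mathcal N(\hat z_n).$$
Since $E_n\le C$, it follows that
$$\mathcal N(\hat z_n)\ge c\min\{E_n,E_n^{5/4}Z^{-3/4}\}\ge c\,E_n^{5/4}\tau_n^{-3/4}.$$
The same bound holds at all earlier indices. By (11) and the convexity of $E\mapsto E^{-1/4}$,
$$E_{j+1}^{-1/4}\ge E_j^{-1/4}+c\gamma\tau_j^{-3/4}\qquad(j<n).$$
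Finally, $E_0\le C$ and $\sum_{j<n}\gamma\tau_j^{-3/4}\ge4(\tau_n^{1/4}-1)$. Thus $E_n^{-1/4}\ge c\tau_n^{1/4}$.

*Step 3: $v_n$ is bounded.* For $d\le3$ and $\rho\ge1$,
$$\sum_{|\mathbf k|\le\rho}(1+|\mathbf k|)^{-2}\le C\rho,\qquad\sum_{|\mathbf k|>\rho}|\mathbf k|^{-4}\le C/\rho.$$
So (22) and the Cauchy–Schwarz inequality give, for $T\in\{B,K\}$,
$$\|Tq\|_\infty\le C\big(\rho^{1/2}\|q\|_2+\rho^{-1/2}\|\nabla_hq\|_2\big).\tag{25}$$
Take $\rho=\tau_n$. For (FB), Steps 1 and 2 then bound $\hat\omega_n=\hat v_n=B\hat\theta_n$, and the proof is complete.

For (DR), set $q_n=\hat p_n-\gamma\hat y_n$. By (10), $\|q_n\|_2^2\le C/\tau_n$. By monotonicity, $|\partial(p_n-\gamma y_n)|\le|\partial z_n|$, so Step 1 gives $\|\nabla_hq_n\|_2^2\le C\tau_n$. Hence $\|Kq_n\|_\infty\le C$ by (25), and $\|v_{n+1}\|_\infty\le C$ by (8).

*Step 4: $\omega_n$ is bounded for (DR).* The first component of (9) gives $\sigma_{n+1}+\gamma m_{n+1}\le\sigma_n+C$. Wherever $\sigma_{n+1}>\sigma_n$, we therefore have $g(\sigma_{n+1})\le m_{n+1}\le C$, using $H\ge0$. Thus $\sigma_n\le C_4$ for all $n$.

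Let $C_5$ bound $H$ on the ball of radius $\sup_{n\ge1}\|v_n\|_\infty+1$. For every unit vector $\xi$, convexity gives
$$w_{n+1}\cdot(\omega_{n+1}-v_{n+1}-\xi)\ge m_{n+1}\big(H(\omega_{n+1})-C_5\big)\ge-C_5\,g(C_4+C_5)=:-C_6.$$
For the last inequality, note that either $H(\omega_{n+1})\ge C_5$ or $m_{n+1}\le g(C_4+C_5)$. Take $\xi$ in the direction of $w_{n+1}$ and use (15):
$$\gamma\,w_{n+1}\cdot(w_n-w_{n+1})\ge|w_{n+1}|-C_6.$$
Consequently $|w_{n+1}|\le\max\{|w_n|,C_6\}$. So $w_n$ is bounded, and (15) bounds $\omega_n$. ∎

We can now prove our main result.

**Theorem 12.** *Suppose that (19) has a classical solution, and let $M>0$. Consider initial points satisfying one of the following conditions:*

- *(a) $d\le3$ and $\|z_0\|_\infty+\|\nabla_hz_0\|_2\le M$;*
- *(b) $\|z_0\|_\infty\le M$, and $H$ is Lipschitz or is replaced by $H_L$ for a fixed, sufficiently large $L$;*
- *(c) $\|z_0-z^*\|_\infty\le r_0$, for a sufficiently small constant $r_0>0$.*

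*Then the following hold.*

*(i) There exist $h_0,\gamma_0,c,C>0$ such that (FB) satisfies (1) for all $h\le h_0$ and all $\gamma\in\,]0,\gamma_0]$.*

*(ii) For every $\gamma>0$, there exist $h_0,c,C>0$ such that (DR) satisfies (1) for all $h\le h_0$.*

*Proof.* After enlarging $M$, Propositions 9 and 10 give (A1)–(A3) for every sufficiently large $L$ and all $h\le h_0(L)$. Cases (b) and (c) follow from Theorem 8 and Remark 2.

In case (a), fix one such $L$ and let $C_*$ be given by Proposition 11. Choose $L'\ge L$ such that $|\nabla H|\le L'$ on the ball of radius $\max\{C_*,M+1\}$, and decrease $h_0$ accordingly. For (DR), Proposition 11 shows that the iterations for $H$ and $H_{L'}$ coincide, so Theorem 8 applies.

For (FB), Theorem 8 provides a threshold $\gamma_0'$ and a bound $R\ge M$ on the iterates for $H_{L'}$, valid for all $\gamma\le\gamma_0'$. Set $\gamma_0=\min\{\gamma_0',1/\beta_R\}$, where $\beta_R$ refers to $H$. If the two iterations coincide up to index $n$, then $n$ is admissible for the untruncated one. Hence $\|\omega_n\|_\infty\le C_*$, and they also coincide at index $n+1$. By induction they are identical, and (1) follows. ∎

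**Remark 3.**

(i) Set $u_n=(-\nu\Delta_h)^{-1}(\theta_n+V)$ and $\lambda_n=\int_X(\theta_n+V)$. By Theorem 8, $u_n$, $Du_n$, $\Delta_hu_n$, $\lambda_n$, and $m_n$ converge to the corresponding quantities of (21) in the maximum norm, at the rate (1). For $d\le3$, the start $u_0=0$, $\lambda_0=0$ satisfies (a), as does any fixed $u_0\in C^3$.

(ii) An iteration requires a fixed number of fast Fourier transforms and $N^d$ evaluations of $\nabla\phi$ or $\operatorname{prox}_{\gamma\phi}$. Counting each evaluation as one operation, accuracy $\varepsilon$ costs $O(N^d\log N\log(1/\varepsilon))$.

(iii) If $u\in C^3$ and $m\in C^2$, nested iteration of (FB) on dyadic grids reaches accuracy $O(h)$ at cost $O(N^d\log N)$, in every dimension. Indeed, suppose that the error on the grid $2h$ is at most $2h$. By Proposition 10, piecewise constant interpolation of $\theta$ gives a point of $\mathcal A$ with error $O(h)$ on the grid $h$. For small $h$, case (c) reduces this error to $h$ in a fixed number of iterations. Starting from a fixed grid, the costs form a geometric series.

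## 5 Application to time-dependent mean field games

Let $T>0$ and let $V$ be continuous on $[0,T]\times\mathbb T^d$. Consider
$$\begin{gathered}-\partial_tu-\nu\Delta u+\mathscr H(\nabla u)=f(m)+V,\qquad\partial_tm-\nu\Delta m-\operatorname{div}(m\nabla\mathscr H(\nabla u))=0,\\ m(0)=m_{\rm in},\qquad u(T)=u_T.\end{gathered}\tag{26}$$
Set $\Delta t=T/J$ and $V^j=V(j\Delta t,\cdot)$. The implicit scheme of [1] reads, for $0\le j<J$,
$$\begin{aligned}\frac{u^j-u^{j+1}}{\Delta t}-\nu\Delta_hu^j+H(Du^j)&=f(m^j)+V^j,&u^J&=u_T,\\ \frac{m^j-m^{j-1}}{\Delta t}-\nu\Delta_hm^j+D^*(m^j\nabla H(Du^j))&=0,&m^{-1}&=m_{\rm in}.\end{aligned}\tag{27}$$

Take $X=\{0,\dots,J-1\}\times(h\mathbb Z/\mathbb Z)^d$. Let $\mathcal A$ consist of the pairs
$$\theta^j=\frac{u^j-u^{j+1}}{\Delta t}-\nu\Delta_hu^j-V^j,\qquad v^j=Du^j,\qquad\text{where }u^J=u_T.$$
With $S=(\mathrm{Id}-\nu\Delta t\,\Delta_h)^{-1}$, system (27) is the optimality condition (3) for
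$$(Be)^j=\Delta t\sum_{i=1}^{J-j}DS^ie^{j+i-1},\qquad\ell^j=S^{j+1}m_{\rm in}.$$
After a Fourier transform in space, the projection onto $\mathcal A$ reduces to tridiagonal systems in time. Each iteration therefore has nearly linear cost.

**Theorem 13.** *Let $d\ge1$, and suppose that (26) has a solution $u,m\in C^{1,2}([0,T]\times\mathbb T^d)$ with $m>0$. Under (b) or (c), conclusions (i) and (ii) of Theorem 12 hold for (27) whenever $h,\Delta t\le h_0$. No relation between $h$ and $\Delta t$ is required.*

*Proof.* By Theorem 8 and Remark 2, it suffices to verify (A1)–(A3) uniformly. We have
$$S^i=\int_0^\infty\pi_i(t)P_t\,dt,\qquad\pi_i(t)=\frac{t^{i-1}\exp(-t/\Delta t)}{(i-1)!\,\Delta t^{\,i}}.$$
Each $\pi_i$ is a probability density. For $0\le\alpha<1/\Delta t$,
$$\Delta t\sum_{i\ge1}(1-\alpha\Delta t)^{i-1}\pi_i(t)=\exp(-\alpha t).\tag{28}$$

For (A1), let $B'$ be the contribution of $t<t_0$ to $B$. By (23) and (28) with $\alpha=0$, its norms on $L^1$ and $L^\infty$ are at most $C\sqrt{t_0}$. The remainder has norm at most $T\sup_{t\ge t_0}\|DP_t\|_{L^1\to L^\infty}$ from $L^1$ to $L^\infty$.

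For (A2), use the norm $\max_j(1-\alpha\Delta t)^{J-j}\|e^j\|_\infty$. By (23) and (28), the corresponding norm of $B$ is at most
$$C\int_0^\infty t^{-1/2}\exp(-\alpha t)\,dt\le C\alpha^{-1/2}.$$
Choose $\alpha$ so that this is at most $1/(2L)$. If $\alpha\Delta t\le1/2$, the weights lie in $[\exp(-2\alpha T),1]$, and (A2) holds with $\kappa=2\exp(2\alpha T)$.

For (A3), let $\bar x\in\mathcal A$ correspond to $u^j=u(j\Delta t)$. Set $m^j=m((j+1)\Delta t)$ and $(\bar m,\bar w)=\nabla\varphi(\bar x)$, so that $\bar m=m+o(1)$. In the argument of Proposition 10, $\sum_i\partial_i^-\bar{\mathcal F}_i$ is now the cell average of $-\partial_tm$. Hence
$$\frac{m^j-m^{j-1}}{\Delta t}-\nu\Delta_hm^j+D^*\bar w^j=\tilde r^j+D^*r^j,\qquad\|\tilde r\|_\infty+\|r\|_\infty=o(1).$$
Since $S$ has norm one on $L^\infty$, it follows that
$$\|m+B^*\bar w-\ell\|_\infty\le T\|\tilde r\|_\infty+\|B^*r\|_\infty=o(1).$$
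We conclude by applying Proposition 7 to $H_L$, as in Proposition 10. ∎

**Remark 4.** For a non-Lipschitz $H$ without truncation, we do not prove a global mesh-independent rate in the time-dependent case, or in the ergodic case with $d\ge4$. Our constants degenerate as $\nu\to0$, so first order games are not covered. We have not optimized $\gamma_0$, and we do not claim that it covers the tuned step-sizes of [13].

## 6 Examples

### 6.1 Ergodic games with a quadratic Hamiltonian

Let $\mathscr H=|\cdot|^2/2$. We recall why (19) then has a classical solution for every $d$, every $V\in C^2$, and every $f$ as in Problem 1. The argument uses the Hopf–Cole reduction of [18].

Let $\tilde f$ be $f$ truncated at the levels $f(1)\pm(\operatorname{osc}V+1)$, and let $\tilde F$ be a primitive of $\tilde f$. By the direct method,
$$\int_{\mathbb T^d}\big(2\nu^2|\nabla\zeta|^2+\tilde F(\zeta^2)+V\zeta^2\big)$$
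has a nonnegative minimizer subject to $\int\zeta^2=1$. It satisfies
$$-2\nu^2\Delta\zeta+(\tilde f(\zeta^2)+V)\zeta=\lambda\zeta.$$
The potential in this equation is bounded, so $\zeta>0$ by Harnack's inequality, and $\zeta\in C^2$ by elliptic regularity. Evaluating the equation at the extrema of $\zeta$ gives $\operatorname{osc}\tilde f(\zeta^2)\le\operatorname{osc}V$. Since $\zeta=1$ somewhere, the truncation is inactive. Thus $m=\zeta^2$ and $u=-2\nu\log\zeta$, normalized to have zero mean, solve (19).

Theorem 12(a) therefore applies to all the viscous models tested in [13]. These have $d=2$ and $f(\rho)=\rho^{\alpha-1}+\epsilon\log\rho$, with $\alpha\in\,]1,2]$ and $\epsilon\ge0$, so $g$ is locally Lipschitz. For (DR), the theorem also covers every $\alpha>2$.

### 6.2 A bound in the Hilbert norm is not sufficient

Consider (21) with $f=\log$, $H=0$, and $V=0$, so that $x^*=0$ and $y^*=(1,0)$. Let $e_h$ equal $h^{-d/2}$ at one node and vanish elsewhere. Then $1\le\|\Lambda e_h\|_2\le C$.

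At $\Lambda e_h$, the Hessian of $\varphi$ has norm $\exp(h^{-d/2})$. A step-size based on its supremum over a Hilbert ball containing this point is therefore exponentially small.

Next, start (DR) from $z_0=p_0+\gamma\nabla\varphi(p_0)$, where $p_0=-\Lambda e_h$. Then $1\le\|\hat z_0\|_2\le C$, while $\|\hat y_0\|_2\le h^{d/2}$. The iteration is nonexpansive, so
$$\|z_{n+1}-z_n\|_2\le\|z_1-z_0\|_2=\gamma\|\Pi\hat y_0\|_2\le\gamma h^{d/2}.$$
Halving the error takes at least $h^{-d/2}/(2\gamma)$ iterations. Hence there is no mesh-independent rate on bounded subsets of $\mathcal H$, and the maximum norm bound on $z_0$ in Theorem 8 cannot be replaced by an $L^2$ bound.

## References

[1] Achdou, Y., Capuzzo-Dolcetta, I.: Mean field games: numerical methods. SIAM J. Numer. Anal. **48**, 1136–1162 (2010)

[2] Achdou, Y., Laurière, M.: Mean field games and applications: numerical aspects. In: Mean Field Games, Lecture Notes in Math., vol. 2281. Springer (2020)

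[3] Agmon, S.: Lectures on Elliptic Boundary Value Problems. Van Nostrand (1965)

[4] Al Abdulaziz, H., Ashrafyan, Y., Gevorgyan, Y., Gomes, D.: Bregman-projected mirror methods for regularized stationary mean-field games. arXiv:2606.19611 (2026)

[5] Andreev, R.: Preconditioning the augmented Lagrangian method for instationary mean field games with diffusion. SIAM J. Sci. Comput. **39**, A2763–A2783 (2017)

[6] Aspelmeier, T., Charitha, C., Luke, D.R.: Local linear convergence of the ADMM/Douglas–Rachford algorithms without strong convexity and application to statistical imaging. SIAM J. Imaging Sci. **9**, 842–868 (2016)

[7] Bakry, D., Gentil, I., Ledoux, M.: Analysis and Geometry of Markov Diffusion Operators. Springer (2014)

[8] Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer (2017)

[9] Bayraktar, E., Ekren, I., Vy, L., Zhang, Z.: Primal–dual Kullback–Leibler mirror-prox for dynamic mean field games. arXiv:2611.21837 (2026)

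[10] Benamou, J.D., Carlier, G.: Augmented Lagrangian methods for transport optimization, mean field games and degenerate elliptic equations. J. Optim. Theory Appl. **167**, 1–26 (2015)

[11] Briceño-Arias, L., Kalise, D., Kobeissi, Z., Laurière, M., Mateos González, A., Silva, F.J.: On the implementation of a primal-dual algorithm for second order time-dependent mean field games with local couplings. ESAIM Proc. Surveys **65**, 330–348 (2019)

[12] Briceño-Arias, L.M., Kalise, D., Silva, F.J.: Proximal methods for stationary mean field games with local couplings. SIAM J. Control Optim. **56**, 801–836 (2018)

[13] Briceño-Arias, L.M., Silva, F.J., Yang, X.: Forward-backward algorithm for functions with locally Lipschitz gradient: applications to mean field games. arXiv:2306.16047 (2023)

[14] Camilli, F., Tang, Q.: Rates of convergence for the policy iteration method for mean field games systems. arXiv:2108.00755 (2021)

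[15] Chambolle, A., Pock, T.: A first-order primal-dual algorithm for convex problems with applications to imaging. J. Math. Imaging Vision **40**, 120–145 (2011)

[16] Graber, P.J., Mészáros, A.R.: Sobolev regularity for first order mean field games. Ann. Inst. H. Poincaré Anal. Non Linéaire **35**, 1557–1576 (2018)

[17] Ishii, H., Lions, P.L.: Viscosity solutions of fully nonlinear second-order elliptic partial differential equations. J. Differential Equations **83**, 26–78 (1990)

[18] Lasry, J.M., Lions, P.L.: Mean field games. Jpn. J. Math. **2**, 229–260 (2007)

[19] Lions, P.L., Mercier, B.: Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal. **16**, 964–979 (1979)

[20] Liu, K., Pfeiffer, L.: A mesh-independent method for second-order potential mean field games. arXiv:2310.20041 (2023)

[21] Nakamura, H., Saito, N.: On the generalized conditional gradient method for mean field games with local coupling terms. arXiv:2601.18224 (2026)

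[22] Nakamura, H., Saito, N.: On the convergence rates of generalized conditional gradient method for fully discretized mean field games. arXiv:2602.11640 (2026)

[23] Nash, J.: Continuity of solutions of parabolic and elliptic equations. Amer. J. Math. **80**, 931–954 (1958)

[24] Nurbekyan, L., Liu, S., Chow, Y.T.: Monotone inclusion methods for a class of second-order non-potential mean-field games. arXiv:2403.20290 (2024)

[25] Park, J.H., Salgado, A.J., Wise, S.M.: Preconditioned accelerated gradient descent methods for locally Lipschitz smooth objectives with applications to the solution of nonlinear PDEs. arXiv:2006.06732 (2020)

[26] Pérez-Aros, P., Vilches, E.: An enhanced Baillon–Haddad theorem for convex functions defined on convex sets. Appl. Math. Optim. **83**, 2241–2252 (2021)
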